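\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{\textit{Remark}}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\large\bf WORST-CASE NULL LIMITS OF HALF-SPACE DEPTH-BASED\\[2pt] CRAM\'ER--VON MISES STATISTICS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
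\end{center}

\begin{quotation}
\noindent{\it Abstract:}
This article asks whether one table of critical values can serve the Cram\'er--von Mises statistics built from differences of half-space depths. For an absolutely continuous distribution in a fixed dimension $d$, the null limit is a Gaussian quadratic form. For every $d\ge2$, we find the supremum of its moment generating function over all such distributions. The answer does not depend on $d$, and the supremum of the largest eigenvalue is $0.13054\ldots$, against $1/\pi^2=0.10132\ldots$ on the line. We also find the worst-case tail up to a factor $1+o(1)$. The smallest 5\% critical value that is asymptotically valid for each absolutely continuous distribution lies between $0.528$ and $0.547$, so the classical value $0.461$ is not valid. Next, let $d$ grow, with $d=o(\min(n,m))$ for sample sizes $n$ and $m$. The two-sample statistic is then tight, uniformly over atomless null distributions, if and only if $d(n-m)^2/(n+m)^2$ is bounded. When this quantity tends to zero, an explicit gamma law supplies uniformly valid asymptotic critical values.

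\medskip
\noindent{\it Key words and phrases:} data-depth discrepancy; Gaussian quadratic form; goodness-of-fit test; least favourable distribution; two-sample test.
\end{quotation}

\section{Introduction}

Much of the appeal of the Cram\'er--von Mises (CvM) test is that a single table serves every continuous distribution on the line. Multivariate versions usually lose this property. One may still hope for a table that is valid for all distributions and that cannot be lowered.

To fix notation, let $\sX=\{X_1,\dots,X_n\}$ and $\sY=\{Y_1,\dots,Y_m\}$ be independent samples in $\R^d$. Guha Niyogi and Dhar (2023) proposed goodness-of-fit and two-sample CvM statistics in which Tukey's half-space depth takes the place of the distribution function. They call the difference of two depths the data-depth discrepancy (DDD). Their tests are calibrated by simulation or the bootstrap, and a later version uses permutations (Guha Niyogi and Dhar, 2026). For $d=1$ these statistics have the classical null limit, whereas for $d\ge2$ the limit depends on the underlying distribution $F$. Does the classical table remain valid, and if not, what replaces it?

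For $d=1$, the limit and its table are given by Anderson and Darling (1952). For $d>1$, Mass\'e (2004) developed the limit theory of the depth process. Depth-based tests with distribution-free limits can be formed from ranks of depth values (see Zuo and He, 2006), but those are different statistics. The projection-averaged CvM statistic of Kim, Balakrishnan and Wasserman (2020) suggests that the classical law might be the worst case. Its null limit is an average of classical limits, so Jensen's inequality bounds its moment generating function by the classical one.

The closest work on worst-case calibration concerns general Gaussian quadratic forms. Sz\'ekely and Bakirov (2003) found their extremal tails given the trace, and Sz\'ekely, Rizzo and Bakirov (2007) used this to obtain universal critical values for distance covariance. Roosta-Khorasani and Sz\'ekely (2015) and Hallman (2024) compare tails when more is known about the spectrum. These results do not say which spectra half-space depth can produce, and we know of no earlier study of that question.

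The contributions of this article are the following. First, the null limit is shown to be a Gaussian quadratic form for every absolutely continuous $F$, with no uniqueness assumption on minimal half-spaces. Second, for each $d\ge2$ we compute the supremum of its moment generating function over this class. Third, we obtain the exact asymptotics of the worst-case tail, and narrow brackets for the universal critical values at the usual levels. Fourth, for atomless $F$ and $d=o(\min(n,m))$, we determine how balanced two samples must be for a dimension-free critical value to exist.

Section 2 collects the known results that we use. Section 3 introduces the statistics and poses two problems, which are treated in Section 4. Section 5 discusses the limits of the results. All proofs are in the supplementary Section S1.

\section{Some preliminaries}

Let $\sH$ be the class of closed half-spaces of $\R^d$, and put $H[x,u]=\{y:u^{T}y\ge u^{T}x\}$ for a unit vector $u$. The half-space depth (Tukey, 1975) is
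\[
D_F(x)=\inf\{F(H):x\in H\in\sH\}=\inf_u F(H[x,u]).
\]
A direction $u$ that attains the infimum is called minimal at $x$, as is the half-space $H[x,u]$. We write $D_\sX$ for the depth of the empirical distribution of $\sX$. Let $\sF_d$ and $\sA_d$ denote the absolutely continuous and the atomless distributions on $\R^d$, respectively. Throughout, $\xi_1,\xi_2,\dots$ are independent standard normal variables, and $B$ is a standard Brownian bridge with covariance $K(s,s')=\min(s,s')-ss'$.

Let $\sM$ be the set of laws $\mu$ on $[0,1/2]$ with $\mu[0,s]\ge2s$ for $0\le s\le1/2$. Then
\begin{equation}\label{rank}
\text{for } X\sim F\in\sA_d, \text{ the law of } D_F(X) \text{ belongs to } \sM .
\end{equation}
Indeed, an independent copy $X'$ differs from $X$ almost surely, so Fubini's theorem gives a direction $u$ with $\PP\{u^TX=u^TX'\}=0$. The distribution function $F_u$ of $u^TX$ is then continuous. Finally, $D_F(X)\le\min\{F_u(u^TX),1-F_u(u^TX)\}$, and the right side is uniform on $[0,1/2]$.

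We use two standard facts. First, $\sH$ is a Donsker class (van der Vaart and Wellner, 1996), and the empirical distribution $\widehat F_j$ of $j$ observations from any $F$ satisfies
\begin{equation}\label{vc}
\E\Delta_j\le C\sqrt{d/j},\qquad \Delta_j=\sup_{H\in\sH}|\widehat F_j(H)-F(H)|,
\end{equation}
with an absolute constant $C$ (Vershynin, 2018, Section 8.3). Second, suppose that a function $f$ of independent variables changes by at most $c_i$ when the $i$-th variable is changed. Then $\PP\{|f-\E f|>s\}\le2\exp(-2s^2/\sum c_i^2)$ (McDiarmid, 1989). We also need the chi-square case of the following comparison theorem.

\begin{proposition}[Roosta-Khorasani and Sz\'ekely, 2015, Theorem 1]\label{schur}
Let $b$ and $b'$ be finite nonnegative vectors with the same sum $s$, and let $b'$ majorize $b$. Then $\PP\{\sum b_j\xi_j^2>x\}\le\PP\{\sum b'_j\xi_j^2>x\}$ for all $x>2s$.
\end{proposition}

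\section{Depth-based CvM statistics and their null limits}

We work under the null hypothesis, so all observations are independent with law $F$. Let $N=n+m$, and let $Z_1,\dots,Z_N$ list $\sX$ followed by $\sY$. The statistics are
\[
T_n=n\int(D_\sX-D_F)^2\,dF,\qquad
S_{n,m}=\frac{nm}{N^2}\sum_{j=1}^N\{D_\sX(Z_j)-D_\sY(Z_j)\}^2 .
\]
They are those of Guha Niyogi and Dhar (2023), except that $S_{n,m}$ carries the usual two-sample factor $nm/N^2$. That article assumes a unique minimal half-space at every point of positive depth. For the CvM statistics, uniqueness almost everywhere is enough, and absolute continuity already implies it.

\begin{proposition}\label{limit}
Let $F\in\sF_d$. At $F$-almost every $x$ there is a unique minimal half-space $H[x]$. Moreover, $T_n$ as $n\to\infty$, and $S_{n,m}$ as $\min(n,m)\to\infty$, converge in distribution to
\[
Q_F=\int B_F(H[x])^2\,dF(x)\overset{d}{=}\sum_{j\ge1}\lambda_j(F)\xi_j^2 .
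\]
Here $B_F$ is the $F$-Brownian bridge, and $\lambda_1(F)\ge\lambda_2(F)\ge\cdots$ are the eigenvalues of the kernel $F(H[x]\cap H[x'])-D_F(x)D_F(x')$ on $L_2(F)$.
\end{proposition}

For $d=1$, $Q_F$ has the classical law of $\int_0^1B(s)^2ds$, with mean $1/6$ and largest eigenvalue $1/\pi^2$. This leads to two questions.

\begin{problem}(Fixed dimension)
For $d\ge2$, how large is $\overline P_d(x)=\sup_{F\in\sF_d}\PP\{Q_F>x\}$? In particular, how large is the universal critical value $c_d(\alpha)=\inf\{x:\overline P_d(x)\le\alpha\}$?
\end{problem}

\begin{problem}(Growing dimension)
When does $S_{n,m}$ have a critical value that remains valid if $F$ and $d$ change with the sample sizes?
\end{problem}

\section{Main results}

\subsection{Large sample properties in a fixed dimension}

The function $\tan\theta\,(\tan\theta-\theta)$ increases from $0$ to $\infty$ on $(0,\pi/2)$. Define $\theta_*$, $\lambda_*$ and $p_*$ by
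\[
\tan\theta_*\,(\tan\theta_*-\theta_*)=4,\qquad
\lambda_*=\frac{2}{(\theta_*+\tan\theta_*)^2},\qquad
p_*=\frac{\theta_*}{\theta_*+\tan\theta_*}.
\]
Numerically, $\theta_*\approx1.21589$, $\lambda_*\approx0.13054$ and $p_*\approx0.31064$. The extremal laws belong to the family
\[
Q^{(p)}=2\int_0^pB(s)^2\,ds+(1-2p)B(p)^2,\qquad 0\le p\le1/2 .
\]

\begin{theorem}\label{mgf}
Let $d\ge2$ and $0<t<1/(2\lambda_*)$, and let $\theta\in(0,\theta_*)$ solve $\theta+\tan\theta=2\sqrt t$. Then
\begin{equation}\label{env}
\sup_{F\in\sF_d}\E e^{tQ_F}
=\left[\frac{2(\theta+\tan\theta)}{\sin\theta\,\{4-\tan\theta\,(\tan\theta-\theta)\}}\right]^{1/2}.
\end{equation}
The right side equals $\E e^{tQ^{(p)}}$ for $p=\theta/(\theta+\tan\theta)$. Furthermore,
\[
\sup_{F\in\sF_d}\lambda_1(F)=\lambda_*,\qquad \sup_{F\in\sF_d}\E Q_F=\frac16 .
\]
\end{theorem}

\begin{remark}
\textit{The worst case changes between the line and the plane, and does not change again. On the line, the minimal half-spaces form two nested families, one for each tail. In the plane, they can nearly form a single nested family, and a positive fraction of the points can share almost the same half-space. These two effects produce the two terms of $Q^{(p)}$.}
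\end{remark}

Let $\lambda_1^*\ge\lambda_2^*\ge\cdots$ be the eigenvalues of $Q^{(p_*)}$. Lemma \ref{det} shows that $\lambda_1^*=\lambda_*$ and that this eigenvalue is simple. Put
\[
\tau_*=\sum_{j\ge2}\lambda_j^*=\frac{1-(1-2p_*)^3}{6}-\lambda_*\approx0.02707,\qquad
C_*=\prod_{j\ge2}\Bigl(1-\frac{\lambda_j^*}{\lambda_*}\Bigr)^{-1/2}\approx1.114 .
\]

\begin{theorem}\label{tail}
For $d\ge2$ and $x>1/3$,
\begin{equation}\label{bracket}
\PP\{\lambda_*\xi_1^2+\tau_*>x\}\le\overline P_d(x)\le\PP\{\lambda_*\xi_1^2+(\tfrac16-\lambda_*)\xi_2^2>x\}.
\end{equation}
As $x\to\infty$, uniformly in $d\ge2$,
\begin{equation}\label{asym}
\overline P_d(x)\sim\PP\{Q^{(p_*)}>x\}\sim C_*\,\PP\{\lambda_*\xi_1^2>x\}.
\end{equation}
\end{theorem}

Table 1 evaluates \eqref{bracket} numerically, using
\[
\PP\{a\xi_1^2+b\xi_2^2>x\}=\frac2\pi\int_0^{\pi/2}\exp\Bigl\{-\frac{x}{2(a\cos^2\phi+b\sin^2\phi)}\Bigr\}d\phi .
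\]

\begin{table}[h]
\centering
\caption{Bounds on $c_d(\alpha)$ for every $d\ge2$, rounded outwards.}
\begin{tabular}{cccc}
\toprule
$\alpha$ & classical value ($d=1$) & lower bound & upper bound\\
\midrule
0.10 & 0.347 & 0.380 & 0.400\\
0.05 & 0.461 & 0.528 & 0.547\\
0.01 & 0.743 & 0.893 & 0.911\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
\textit{Rejecting when $T_n$ or $S_{n,m}$ exceeds $0.547$ gives asymptotic level at most 5\% for each absolutely continuous $F$ in each fixed dimension. With the classical 5\% point, the limiting size exceeds 6.7\% for some planar densities. By \eqref{asym}, the ratio of the worst-case size of the classical table to its nominal level is unbounded as $\alpha\to0$.}
\end{remark}

The increase in the largest eigenvalue requires asymmetry.

\begin{proposition}\label{sym}
If $F\in\sF_d$ is centrally symmetric, then $\lambda_1(F)\le1/\pi^2$.
\end{proposition}

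\subsection{Large sample properties in a growing dimension}

Now let $n\ge m$ and $d$ vary along a sequence, and put
\[
\rho=\sqrt d\;\frac{n-m}{n+m}.
\]
Proposition \ref{limit} no longer applies, and the results below do not rely on a Gaussian limit. Let $\Gamma=\lambda_*\chi^2_\delta$ with $\delta=1/(6\lambda_*)$. This is the gamma law with mean $1/6$ and scale $2\lambda_*$. Let $\gamma_\alpha$ be its upper $\alpha$-quantile.

\begin{theorem}\label{unif}
Suppose that $d/m\to0$ and $\rho\to0$. Then, for every $a\ge0$,
\[
\limsup\ \sup_{F\in\sA_d}\E(S_{n,m}-a)_+\le\E(\Gamma-a)_+ .
\]
Consequently, for $0<\alpha<1$ and $\bar c(\alpha)=\E(\Gamma\mid\Gamma>\gamma_\alpha)$,
\[
\limsup\ \sup_{F\in\sA_d}\PP\{S_{n,m}>\bar c(\alpha)\}\le\alpha .
\]
\end{theorem}

\begin{theorem}\label{balance}
Suppose that $d/m\to0$. If $\rho$ is bounded, then so is $\sup_{F\in\sA_d}\E S_{n,m}$. If $\rho\to\infty$, there is a sequence of distributions $F\in\sA_d$ under which $S_{n,m}\to\infty$ in probability. Thus $S_{n,m}$ is tight uniformly over $\sA_d$ if and only if $\rho$ is bounded.
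\end{theorem}

\begin{remark}
\textit{For equal sample sizes, Theorem \ref{unif} needs only $d=o(n)$ and the absence of atoms. Numerically, $\bar c(0.05)<0.83$. For $d\ge2$, the exponential rate $1/(2\lambda_*)$ of $\Gamma$ cannot be increased, by Theorem \ref{mgf} applied to planar distributions embedded in $\R^d$. If $n/m$ tends to a limit other than one, Theorem \ref{balance} rules out a constant critical value however slowly $d$ tends to infinity.}
\end{remark}

\section{Conclusion}

Over absolutely continuous distributions, the depth-based CvM statistics admit one asymptotic table for all dimensions $d\ge2$, and it lies strictly above the classical table at the usual levels. Its moment generating function envelope and its tail asymptotics are now known exactly. At a fixed level, we have bracketed $c_d(\alpha)$ but have not determined it. The results concern exact half-space depth and, in the one-sample case, a fully specified null distribution. Theorems \ref{unif} and \ref{balance} do not cover dimensions comparable to the sample sizes. Finally, a worst-case critical value can be very conservative for a particular $F$, so resampling remains preferable when repeated depth computations are affordable.

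\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. \emph{Ann. Math. Statist.} 23, 193--212.
\item Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 499--526.
\item Guha Niyogi, P. and Dhar, S. S. (2023). Inspecting discrepancy between multivariate distributions using half-space depth-based information criteria. arXiv:2301.01345.
\item Guha Niyogi, P. and Dhar, S. S. (2026). Later version of the preceding article, with the same title. arXiv:2612.02978.
\item Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.
\item Kac, I. S. and Krein, M. G. (1974). On the spectral functions of the string. \emph{Amer. Math. Soc. Transl. (2)} 103, 19--102.
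\item Kim, I., Balakrishnan, S. and Wasserman, L. (2020). Robust multivariate nonparametric tests via projection averaging. \emph{Ann. Statist.} 48, 3417--3441.
\item Mass\'e, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. \emph{Bernoulli} 10, 397--419.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\item Roosta-Khorasani, F. and Sz\'ekely, G. J. (2015). Schur properties of convolutions of gamma random variables. \emph{Metrika} 78, 997--1014.
\item Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126, 184--202.
\item Sz\'ekely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.
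\item Tukey, J. W. (1975). Mathematics and the picturing of data. In \emph{Proc. Internat. Congress of Mathematicians}, Vol. 2, 523--531.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Zuo, Y. and He, X. (2006). On the limiting distributions of multivariate depth-based rank sum statistics and related tests. \emph{Ann. Statist.} 34, 2879--2896.
\end{list}}

\clearpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section{Technical details}

Below, $\|\cdot\|$ is the norm of $L_2(F)$. The letters $c$ and $C$ denote positive constants that do not depend on $F$, $d$, $n$ or $m$.

\subsection{The null limit}

Assume $n\ge m\ge2$, and put $\kappa=nm/N$ and $W=\sqrt\kappa\,(D_\sX-D_\sY)$. Let $h_i=\kappa/n^2$ for $i\le n$ and $h_i=\kappa/m^2$ for $i>n$. Then $\sum h_i=1$ and $h_i\le1/m$. Changing $Z_i$ changes $W$ by at most $\sqrt{h_i}$ at every point, so McDiarmid's inequality gives
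\begin{equation}\label{four}
\sup_z\E|W(z)-\E W(z)|^4\le C .
\end{equation}

Let $D_j$ be the depth of a sample of size $j$, so that $jD_j(z)$ is the least number of observations in a half-space containing $z$. Let $A(z)$ be the intersection of all half-spaces that contain $z$ and attain this number. Adding a point $y$ to the sample increases the least number by $\one\{y\in A(z)\}$. Since $A(z)$ lies in a minimizing half-space,
\begin{equation}\label{pivot}
F(A(z))\le D_j(z)+\Delta_j\le D_F(z)+2\Delta_j .
\end{equation}

\begin{lemma}\label{replace}
For every $F$, we have $\sup_z|\E W(z)|\le C\rho$ and
\[
\E(S_{n,m}-\|W\|^2)^2\le C(1+\rho)^4m^{-1/2}.
\]
\end{lemma}

\begin{proof}
Depth is concave in the distribution, and an empirical distribution is the average of its leave-one-out versions. Hence $\E D_{j+1}(z)\ge\E D_j(z)$. By \eqref{pivot} and \eqref{vc},
\[
\E D_{j+1}(z)-\E D_j(z)=\frac{\E F(A(z))-\E D_j(z)}{j+1}\le\frac{C\sqrt d}{(j+1)\sqrt j}.
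\]
Summing over $m\le j<n$ gives $0\le\E W(z)\le C\sqrt{\kappa d}\,(m^{-1/2}-n^{-1/2})$. The first claim follows from
\begin{equation}\label{rho}
\rho/\sqrt2\le\sqrt{\kappa d}\,(m^{-1/2}-n^{-1/2})=\frac{\sqrt d\,(n-m)}{\sqrt N(\sqrt n+\sqrt m)}\le\rho .
\end{equation}

The second claim uses a stability argument of the kind in Bousquet and Elisseeff (2002). Put $g(z)=W(z)^2-\|W\|^2$, so that $S_{n,m}-\|W\|^2=N^{-1}\sum_ig(Z_i)$. For $i\ne j$, form $W'$ and $g'$ after replacing $Z_i$ and $Z_j$ by independent copies. The pair $(Z_i,Z_j)$ is independent of $g'$, and $\int g'dF=0$. Therefore $\E g'(Z_i)g'(Z_j)=0$. Also $\sup_z|W(z)-W'(z)|\le2m^{-1/2}$. Together with \eqref{four} and the first claim, this gives
\[
\E g'(Z_i)^2\le C(1+\rho)^4,\qquad \E\{g(Z_i)-g'(Z_i)\}^2\le C(1+\rho)^2/m,
\]
and the same bounds hold at $Z_j$. By the Cauchy--Schwarz inequality, $|\E g(Z_i)g(Z_j)|\le C(1+\rho)^4m^{-1/2}$. The diagonal terms contribute at most $C(1+\rho)^4/N$.
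\end{proof}

\begin{proof}[Proof of Proposition \ref{limit}]
The map $(x,u)\mapsto F(H[x,u])$ is continuous, so $D_F$ is continuous and minimal directions exist. Let $f$ be the density of $F$. Then $F$-almost every $x$ is a Lebesgue density point of $\{f>0\}$, and every half-ball centred at such a point has positive mass.

Suppose that such an $x$ has minimal directions $u_1\ne u_2$. Choose a rational vector $v$ near $u_1-u_2$, so that $u_1^Tv>0>u_2^Tv$. For $s>0$,
\[
D_F(x+sv)\le F(H[x+sv,u_1])<F(H[x,u_1])=D_F(x).
\]
For $s<0$ the same holds with $u_2$. Thus $x$ belongs to
\[
E_v=\{y:D_F(y+sv)<D_F(y)\text{ for all }s\ne0\}.
\]
This Borel set meets each line parallel to $v$ at most once, so it is Lebesgue null. Taking the union over rational $v$ proves uniqueness almost everywhere. The minimal direction is continuous, hence measurable, on the set where it is unique.

The next step is the pointwise argument of Mass\'e (2004). Let $\mathbb G_n=\sqrt n(\widehat F_n-F)$, let $x$ be a point of uniqueness, and let $\hat u$ be an empirical minimal direction at $x$. Then
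\[
\mathbb G_n(H[x,\hat u])\le\sqrt n\{D_\sX(x)-D_F(x)\}\le\mathbb G_n(H[x]).
\]
Since $F(H[x,\hat u])\le D_F(x)+2\Delta_n$, the direction $\hat u$ converges in probability to the minimal one. By asymptotic equicontinuity, the two outer terms differ by $o_{\PP}(1)$. Their difference is at most $2\sqrt n\Delta_n$. For fixed $d$ this has bounded fourth moment, by \eqref{vc} and McDiarmid's inequality. Hence
\[
\E\bigl\|\sqrt n(D_\sX-D_F)-\mathbb G_n(H[\cdot])\bigr\|^2\to0 .
\]
The central limit theorem in $L_2(F)$ now shows that $\sqrt n(D_\sX-D_F)$ converges to $B_F(H[\cdot])$, which settles $T_n$. Next,
\[
W=\sqrt{m/N}\,\sqrt n(D_\sX-D_F)-\sqrt{n/N}\,\sqrt m(D_\sY-D_F).
\]
The two processes are independent, so $W$ has the same limit along every subsequence on which $n/N$ converges. Lemma \ref{replace}, with $\rho\le\sqrt d$, settles $S_{n,m}$.
\end{proof}

\subsection{The extremal problem}

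If $Q=\sum\lambda_j\xi_j^2$ with $\lambda_1\ge\lambda_2\ge\cdots\ge0$, and $0\le2t\lambda_1<1$, then
\begin{equation}\label{logmgf}
\log\E e^{tQ}=\sum_{k\ge1}\frac{(2t)^k}{2k}\sum_j\lambda_j^k\le\frac{t\,\E Q}{1-2t\lambda_1}.
\end{equation}
For $\mu\in\sM$, put $Q(\mu)=\int B^2d\mu$. Let $K_\mu$ be the operator with kernel $K$ on $L_2(\mu)$, and let $\ell(\mu)$ be its norm. Since $s(1-s)$ increases on $[0,1/2]$,
\[
\tr K_\mu\le2\int_0^{1/2}s(1-s)\,ds=1/6 .
\]
Let $\mu_p$ be the law of $\min(U/2,p)$, where $U$ is uniform on $[0,1]$. Then $Q(\mu_p)=Q^{(p)}$ and $\tr K_{\mu_p}=\{1-(1-2p)^3\}/6$. Write $\Lambda(t)$ for the right side of \eqref{env}, and put $t_*=1/(2\lambda_*)$.

\begin{lemma}\label{det}
We have $\ell(\mu_p)\le\lambda_*$ for all $p$, and $\lambda_*$ is a simple eigenvalue of $K_{\mu_{p_*}}$. For $0<t<t_*$, the maximum of $\E e^{tQ^{(p)}}$ over $p$ is $\Lambda(t)$, attained at $p=\theta/(\theta+\tan\theta)$.
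\end{lemma}

\begin{proof}
We use the classical determinant formula for a loaded string (Kac and Krein, 1974), which can be seen as follows. For $s_1\le\dots\le s_k$,
\[
\det\{K(s_i,s_j)\}=s_1(s_2-s_1)\cdots(s_k-s_{k-1})(1-s_k).
\]
So the Fredholm series of $\det(I-zK_\mu)$ equals the Picard series for $f(1)$, where
\[
f(s)=s-z\int_{[0,s]}(s-r)f(r)\,d\mu(r).
\]
Take $\mu=\mu_p$ and $\omega^2=2z$. Then $f(s)=\sin(\omega s)/\omega$ on $[0,p]$. At $p$ the slope drops by $z(1-2p)f(p)$, and $f$ is linear afterwards. The determinant is therefore
\[
g(p,\omega)=(1-p)\cos\omega p+\Bigl\{1-\frac{\omega^2}2(1-p)(1-2p)\Bigr\}\frac{\sin\omega p}{\omega},
\]
and differentiation gives
\[
\partial_pg(p,\omega)=\frac\omega2(1-2p)\{\sin\omega p-\omega(1-p)\cos\omega p\}.
\]

Let $0<\omega\le\omega_*=\theta_*+\tan\theta_*$, and note that $\omega_*<2\pi$. The expression in braces is positive if $\pi/2\le\omega p<\pi$. If $\omega p<\pi/2$, it has the sign of $\omega p+\tan\omega p-\omega$. Hence $g(\cdot,\omega)$ is smallest at $p=\theta/\omega<1/2$, where $\theta+\tan\theta=\omega$. At that point $\omega(1-p)=\tan\theta$ and $\omega(1-2p)=\tan\theta-\theta$, so
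\[
\min_pg(p,\omega)=\frac{\sin\theta\,\{4-\tan\theta\,(\tan\theta-\theta)\}}{2(\theta+\tan\theta)} .
\]
This is positive for $\omega<\omega_*$, and $g(p_*,\omega_*)=0$. Thus $\ell(\mu_p)\le2/\omega_*^2=\lambda_*$, with equality at $p_*$. The eigenvalue is simple because $2\lambda_*>1/6$. Finally, $\E e^{tQ^{(p)}}=g(p,2\sqrt t)^{-1/2}$ for $t<t_*$.
\end{proof}

\begin{lemma}\label{opt}
For every $\mu\in\sM$, we have $\ell(\mu)\le\lambda_*$, and $\E e^{tQ(\mu)}\le\Lambda(t)$ for $0<t<t_*$.
\end{lemma}

\begin{proof}
Take $0<t<t_*$ with $2t\ell(\mu)<1$. Let $\widetilde\PP$ have density proportional to $e^{tQ(\mu)}$. Under $\widetilde\PP$, the process $B$ is centred Gaussian, with the continuous covariance
\[
G(s,s')=K(s,s')+\sum_{k\ge1}(2t)^k\int K(s,r_1)K(r_1,r_2)\cdots K(r_k,s')\,d\mu^{\otimes k}(r).
\]
Since $K$ is nonnegative and concave in each variable, so is $G$. Moreover, $G\ge K>0$ on $(0,1)^2$.

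At each time $s$, the density of $\widetilde\PP$ factors into a function of the past and a function of the future. So $B$ remains Markov, and
\[
v(s):=G(s,s)=\frac{G(a,s)\,G(s,b)}{G(a,b)},\qquad 0<a<s<b<1 .
\]
A product of positive concave functions is log-concave, so $v$ is log-concave on $(0,1)$. Let $p$ maximize $v$ on $[0,1/2]$. Then $v$ is nondecreasing on $[0,p]$.

The quantile function $q$ of $\mu$ satisfies $q(u)\le u/2$. Therefore $v(q(u))\le v(\min(u/2,p))$, and so $\int v\,d\mu\le\int v\,d\mu_p$. By Jensen's inequality,
\[
\frac{\E e^{tQ^{(p)}}}{\E e^{tQ(\mu)}}=\widetilde\E\,e^{t\{Q^{(p)}-Q(\mu)\}}\ge\exp\Bigl\{t\int v\,d(\mu_p-\mu)\Bigr\}\ge1 .
\]
Lemma \ref{det} gives $\E e^{tQ(\mu)}\le\Lambda(t)$. If $\ell(\mu)>\lambda_*$, the left side would diverge as $t\uparrow1/(2\ell(\mu))$ while the right side stayed bounded. Hence $\ell(\mu)\le\lambda_*$, and the bound holds for all $t<t_*$.
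\end{proof}

\begin{lemma}\label{compare}
Let $F\in\sA_d$. Let $a:\R^d\times\R^d\to[0,1]$ be measurable, with $q(x)=\int a(x,y)\,dF(y)\le D_F(x)$ for $F$-almost every $x$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues on $L_2(F)$ of
\[
\Sigma_a(x,x')=\int a(x,y)a(x',y)\,dF(y)-q(x)q(x').
\]
Then $\sum\lambda_j\le1/6$, $\lambda_1\le\lambda_*$, and $\E\exp(t\sum\lambda_j\xi_j^2)\le\Lambda(t)$ for $0<t<t_*$.
\end{lemma}

\begin{proof}
By \eqref{rank}, the law $\mu$ of $q(X)$ belongs to $\sM$. Write $q=q(x)$ and $q'=q(x')$. Then
\[
-qq'\le\Sigma_a(x,x')\le\min(q,q')-qq'=K(q,q').
\]
Since $q,q'\le1/2$, we also have $qq'\le K(q,q')$. Hence $|\Sigma_a(x,x')|\le K(q(x),q(x'))$. For every $k\ge1$, it follows that
\[
\sum_j\lambda_j^k=\int\Sigma_a(x_1,x_2)\cdots\Sigma_a(x_k,x_1)\,dF^{\otimes k}\le\tr K_\mu^k .
\]
The case $k=1$ gives the first claim. Taking $k$-th roots and letting $k\to\infty$ gives $\lambda_1\le\ell(\mu)$. Now apply \eqref{logmgf} and Lemma \ref{opt}.
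\end{proof}

The next lemma shows that minimal half-spaces can come arbitrarily close to these bounds.

\begin{lemma}\label{construct}
For $d\ge2$ and $0<p\le1/2$, there are $F_L\in\sF_d$, each with a bounded and compactly supported density, such that $Q_{F_L}\to Q^{(p)}$ in distribution as $L\to\infty$.
\end{lemma}

\begin{proof}
Fix $L\ge2$ and put $\eta=L^{-1/2}$. Define
\[
v_k=\Bigl(\cos\frac kL,\ \sin\frac kL,\ 0,\dots,0\Bigr)^T,\qquad
u_j=\Bigl(\sin\frac{j-1/2}L,\ -\cos\frac{j-1/2}L,\ 0,\dots,0\Bigr)^T
\]
for $1\le k\le L$ and $1\le j\le L+1$. Let $V_k$ be the closed ball of radius $1/(4L)$ about $v_k$. Since $u_j^Tv_k=\sin\{(j-k-1/2)/L\}$, the function $u_j^Ty$ is positive on $V_k$ for $k<j$ and negative on $V_k$ for $k\ge j$.

For a small $\varepsilon>0$, let level $k$ consist of the two balls $V_k^\pm=\pm\varepsilon^kV_k$. Let $F=F_L$ spread mass $w_k^\pm$ uniformly on $V_k^\pm$, where
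\[
w_k^+=\frac{1-\eta}{2L}\,\one\{k\le2pL\},\qquad w_k^-=\frac1L-w_k^+ .
\]
Each level has mass $1/L$, and $w_k^--w_k^+\ge\eta/L$. Put $A_j=\bigcup_{k<j}V_k^+$. We claim that, if $\varepsilon$ is small enough in terms of $L$ and $d$, then
\begin{equation}\label{symdiff}
F(H[x]\,\triangle\,A_j)\le5\eta\quad\text{for $F$-almost every $x$ in level $j$}.
\end{equation}

First consider $H[x,u_j]$ if $x\in V_j^-$, and $H[x,u_{j+1}]$ if $x\in V_j^+$. In either case the half-space is $\{y:u^Ty\ge b\}$, with $b$ at least $\varepsilon^j$ times a positive number depending only on $L$. It misses $V_k^-$ for $k<j$. For small $\varepsilon$, it also misses every level $k>j$. Hence
\begin{equation}\label{up}
D_F(x)\le F(A_j)+1/L .
\end{equation}

Next, let $H$ be any half-space with $x$ on its boundary. For $k<j$, let $\beta_k^\pm$ be the proportion of $V_k^\pm$ that lies in $H$. The set $H\cup(-H)$ covers everything outside a slab of width at most $4\varepsilon^j$, whereas $V_k^+$ has radius $\varepsilon^k/(4L)$. So $\beta_k^++\beta_k^-\ge1-1/L$ for small $\varepsilon$, and then
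\[
w_k^+\beta_k^++w_k^-\beta_k^-\ge w_k^+(1-1/L)+\eta\beta_k^-/L .
\]
Let $r$ be the mass of $H$ in the levels $k\ge j$. Summing over $k<j$ gives
\[
F(H)\ge F(A_j)-\frac1L+\frac\eta L\sum_{k<j}\beta_k^-+r\ge F(A_j)-\frac1L+\eta F(H\setminus A_j).
\]
For $H=H[x]$, comparison with \eqref{up} yields $F(H\setminus A_j)\le2/(\eta L)=2\eta$. The same display gives $F(A_j\setminus H)\le1/L+2\eta$. This proves \eqref{symdiff}.

We have $\E\{B_F(H)-B_F(A)\}^2\le F(H\triangle A)$. So, by the triangle inequality,
\[
\E\Bigl[Q_F^{1/2}-\Bigl\{\frac1L\sum_{j=1}^LB_F(A_j)^2\Bigr\}^{1/2}\Bigr]^2\le5\eta .
\]
The sets $A_j$ are nested, so $(B_F(A_j))_j$ has the law of $(B(F(A_j)))_j$. Also $F(A_j)=\min\{j/(2L),p\}+O(\eta)$, uniformly in $j$. By continuity of $B$, the average $L^{-1}\sum_jB(F(A_j))^2$ tends to $\int_0^1B(\min(u/2,p))^2du=Q^{(p)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mgf}]
Lemma \ref{compare} with $a(x,y)=\one\{y\in H[x]\}$ gives the three upper bounds. Lemma \ref{construct} and Fatou's lemma give $\sup_F\E e^{tQ_F}\ge\E e^{tQ^{(p)}}$ for every $p$, so \eqref{env} follows from Lemma \ref{det}. In the same way, $\sup_F\E Q_F\ge\E Q^{(1/2)}=1/6$. If $\sup_F\lambda_1(F)$ were less than $\lambda_*$, then \eqref{logmgf} would keep the left side of \eqref{env} bounded as $t\uparrow t_*$. But $\Lambda(t)\to\infty$.
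\end{proof}

\begin{proof}[Proof of Theorem \ref{tail}]
Take the first $J$ eigenvalues of $Q_F$, and append entries no larger than $\lambda_*$ until the sum is $1/6$. The resulting vector is majorized by $(\lambda_*,1/6-\lambda_*,0,\dots,0)$. Applying Proposition \ref{schur} and letting $J\to\infty$ gives the upper bound in \eqref{bracket}.

By Lemma \ref{construct}, $\overline P_d(x)\ge\PP\{Q^{(p_*)}>x\}$. Put $s_J=\sum_{j=2}^J\lambda_j^*$. For $M\ge J$, the vector $(\lambda_*,\lambda_2^*,\dots,\lambda_J^*,0,\dots,0)$ majorizes the vector consisting of $\lambda_*$ and $M$ entries $s_J/M$. Apply Proposition \ref{schur}, let $M\to\infty$, and then let $J\to\infty$. The law of large numbers gives the lower bound in \eqref{bracket}.

For \eqref{asym}, put $\psi(x)=\PP\{\lambda_*\xi_1^2>x\}$. Then $\psi(x)\sim cx^{-1/2}e^{-t_*x}$, with $t_*<4$. Hence $\psi(x-r)/\psi(x)\to e^{t_*r}$ locally uniformly in $r$, and this ratio is at most $Ce^{4r}$ for $x,r\ge0$. Consequently, suppose that $R_i\ge0$ is independent of $\xi_1$, that $R_i\to R$ in distribution, and that $\E e^{10R_i}$ is bounded. Then, for $x_i\to\infty$,
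\begin{equation}\label{conv}
\PP\{\lambda_*\xi_1^2+R_i>x_i\}/\psi(x_i)\to\E e^{t_*R}.
\end{equation}
Taking $R_i=\sum_{j\ge2}\lambda_j^*\xi_j^2$, which qualifies by \eqref{logmgf}, proves the second equivalence in \eqref{asym}.

It remains to show that $\limsup\PP\{Q_{F_i}>x_i\}/\psi(x_i)\le C_*$ whenever $x_i\to\infty$ and the $F_i$ are absolutely continuous, in any dimensions. We may assume that $\lambda_1(F_i)\to\ell\le\lambda_*$. If $\ell<\lambda_*$, then \eqref{logmgf} and Markov's inequality, with $t$ slightly larger than $t_*$, show that the ratio tends to zero.

Suppose that $\ell=\lambda_*$, and put $R_i=\sum_{j\ge2}\lambda_j(F_i)\xi_j^2$. Eventually $\E R_i\le1/6-\lambda_1(F_i)<0.04$, so $\E e^{10R_i}$ is bounded by \eqref{logmgf}. Along a subsequence, $R_i\to R$ in distribution. By \eqref{conv}, the limit superior along it is at most $\E e^{t_*R}$. Passing to the limit in Theorem \ref{mgf} gives
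\[
\E e^{tR}\le(1-t/t_*)^{1/2}\Lambda(t),\qquad 0<t<t_* .
\]
In the notation of Lemma \ref{det}, $\Lambda(t)^{-2}=g(p(t),2\sqrt t)$, where $p(t)$ is smooth and $p(t_*)=p_*$. Since $\partial_pg(p_*,\omega_*)=0$, as $t\uparrow t_*$ we have
\[
\Lambda(t)^{-2}=g(p_*,2\sqrt t)+o(t_*-t)=\prod_j(1-2t\lambda_j^*)+o(t_*-t)\sim C_*^{-2}(1-t/t_*).
\]
Therefore $\E e^{t_*R}\le C_*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sym}]
Take the centre to be the origin. Then $H[-x]=-H[x]$ almost everywhere. Since $F(H[x])\le1/2$, the set $H[x]\cap(-H[x])$ is null. The number $\lambda_1(F)$ is the squared norm of the operator $Ah(x)=\operatorname{cov}_F(\one_{H[x]},h)$. This operator preserves parity, so even and odd $h$ can be treated separately.

For even $h$, we have $Ah(x)=\frac12\operatorname{cov}_F(\one_{H[x]\cup(-H[x])},h)$. Hence $|Ah|\le\|h\|/4\le\|h\|/\pi$.

For odd $h$, let $h^*$ be the decreasing rearrangement of $|h|$ on $[0,1]$, and put $f(s)=\int_0^sh^*$. Then $|Ah(x)|\le f(2D_F(x))/2$. The function $f$ is nondecreasing and vanishes at zero. By \eqref{rank} and Wirtinger's inequality,
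\[
\|Ah\|^2\le\frac14\int_0^1f^2\le\frac1{\pi^2}\int_0^1(f')^2=\frac{\|h\|^2}{\pi^2}.\qedhere
\]
\end{proof}

\subsection{Growing dimension}

\begin{proof}[Proof of Theorem \ref{unif}]
The function $(y-a)_+$ is a uniform limit of smooth nondecreasing convex functions $\varphi$ whose derivatives of orders one to four are bounded. By Lemma \ref{replace} and \eqref{four}, $\E\bigl|S_{n,m}-\|W-\E W\|^2\bigr|\to0$ uniformly in $F$. It therefore suffices to prove, for such $\varphi$, that
\begin{equation}\label{goal}
\E\varphi(\|W-\E W\|^2)\le\E\varphi(\Gamma)+C(d/m)^{1/4}.
\end{equation}
In this proof $C$ may depend on $\varphi$.

\emph{Step 1: martingale increments.} Let $\E_i$ denote expectation given $Z_1,\dots,Z_i$. Put $M_i=\E_iW-\E W$ and $\zeta_i=M_i-M_{i-1}$. Delete $Z_i$ from its own sample, and let $A^{(i)}(z)$ and $\Delta^{(i)}$ be the quantities in \eqref{pivot} for the remainder of that sample. Define
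\[
a_i(z,y)=\E_{i-1}\one\{y\in A^{(i)}(z)\},\qquad q_i(z)=\int a_i(z,y)\,dF(y),\qquad \varepsilon_i=2\E_{i-1}\Delta^{(i)} .
\]
The least count at $z$ for the full sample is the least count without $Z_i$, plus $\one\{Z_i\in A^{(i)}(z)\}$. Hence
\[
\zeta_i(z)=\pm\sqrt{h_i}\,\{a_i(z,Z_i)-q_i(z)\}.
\]
So $\|\zeta_i\|^2\le h_i$, and the conditional covariance operator of $\zeta_i$ is $h_i\Sigma_{a_i}$. By \eqref{pivot} and \eqref{vc}, we have $q_i\le D_F+\varepsilon_i$ and $\E\varepsilon_i\le C\sqrt{d/m}$.

Split $a_i=a'+a''$, where $a'(z,y)=a_i(z,y)\min\{1,D_F(z)/q_i(z)\}$, with $a'=0$ if $q_i(z)=0$. Lemma \ref{compare} applies to $a'$. The remainder satisfies $0\le a''\le1$ and $\int a''(z,y)\,dF(y)\le\varepsilon_i$, so $\tr\Sigma_{a''}\le\varepsilon_i$. The square roots of the trace and of the operator norm of $\Sigma_a$ are seminorms in $a$. As $\varepsilon_i\le2$, we obtain
\[
\tr\Sigma_{a_i}\le\tfrac16+3\sqrt{\varepsilon_i},\qquad \|\Sigma_{a_i}\|_{\rm op}\le\lambda_*+3\sqrt{\varepsilon_i}.
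\]
Let $R_i=\|M_i\|^2$ and $r_i=R_i-R_{i-1}=2\langle M_{i-1},\zeta_i\rangle+\|\zeta_i\|^2$. Then
\begin{equation}\label{incr}
\begin{aligned}
\E_{i-1}r_i&\le h_i(\tfrac16+3\sqrt{\varepsilon_i}),\\
\E_{i-1}r_i^2&\le4h_iR_{i-1}(\lambda_*+3\sqrt{\varepsilon_i})+Ch_i^{3/2}(1+R_{i-1}),\\
|r_i|^3&\le Ch_i^{3/2}(1+R_{i-1})^{3/2}.
\end{aligned}
\end{equation}
Moreover, $\E R_i^2\le C$, by \eqref{four} and Jensen's inequality.

\emph{Step 2: a comparison process.} Let $U_\nu(t,y)$ be $\lambda_*$ times the value at time $t$ of a squared Bessel process of dimension $\nu$ started at $y/\lambda_*$ (Revuz and Yor, 1999, Chapter XI). Its law is that of $\lambda_*t\chi^2_{\nu+2J}$, where $J$ is Poisson with mean $y/(2\lambda_*t)$. Put $u(t,y)=\E\varphi(U_\delta(t,y))$. Then $u(0,\cdot)=\varphi$ and $u(1,0)=\E\varphi(\Gamma)$, and the backward equation reads
\begin{equation}\label{pde}
\partial_tu=\tfrac16\,\partial_yu+2\lambda_*y\,\partial_y^2u .
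\end{equation}
Integration by parts gives $\E\varphi(b+s\chi_2^2)-\varphi(b)=2s\,\E\varphi'(b+s\chi_2^2)$. Differentiating the Poisson weights and using this identity repeatedly, we get
\[
\partial_y^ku(t,y)=\E\varphi^{(k)}(U_{\delta+2k}(t,y)),\qquad k=1,\dots,4 .
\]
These four derivatives are therefore bounded, and the first two are nonnegative. Applying \eqref{pde} twice gives $|\partial_t^2u|\le C(1+y)^2$.

\emph{Step 3: Lindeberg's telescoping.} Put $t_i=1-\sum_{j\le i}h_j$. Expand $u(t_i,R_i)$ to second order in $y$, and $u(t_{i-1},R_{i-1})$ to first order in $t$, both about $(t_i,R_{i-1})$. Since $\partial_yu$ and $\partial_y^2u$ are nonnegative, the upper bounds \eqref{incr} may be inserted. The main terms cancel by \eqref{pde}, leaving
\[
\E_{i-1}u(t_i,R_i)-u(t_{i-1},R_{i-1})\le Ch_i\bigl\{(1+R_{i-1})\sqrt{\varepsilon_i}+(1+R_{i-1})^2\sqrt{h_i}\bigr\}.
\]
By the Cauchy--Schwarz inequality, the expectation of the right side is at most $Ch_i(d/m)^{1/4}$. Summing over $i$ proves \eqref{goal}.

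Finally, $\PP\{S_{n,m}>\bar c(\alpha)\}\le\E(S_{n,m}-\gamma_\alpha)_+/\{\bar c(\alpha)-\gamma_\alpha\}$, and $\E(\Gamma-\gamma_\alpha)_+=\alpha\{\bar c(\alpha)-\gamma_\alpha\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{balance}]
Lemma \ref{replace} and \eqref{four} give $\E S_{n,m}\le C(1+\rho)^2$, which is the first claim.

Suppose that $\rho\to\infty$. Then $d\to\infty$. Write $\R^d=\R^2\times\R^r$, and let $e_1,\dots,e_r$ be the standard basis of the second factor. Let $F$ spread mass $2/3$ uniformly on the unit circle $\mathcal C$ centred at $(2,0)$ in the first factor. Let it spread mass $1/(6r)$ uniformly on each of the $2r$ segments $[0,\pm e_l]$. Then $F$ is atomless. For a sample of size $j$, let $\nu_l^\pm$ count the observations on $[0,\pm e_l]$, and put $J=\sum_l\min(\nu_l^+,\nu_l^-)$.

\emph{Step 1: the sample depth on an arc.} Let $I$ be the arc of points $z\in\mathcal C$ for which the ray $\{sz:s\ge1\}$ passes within distance $1/2$ of the centre of $\mathcal C$. The mass $F(I)$ is a positive absolute constant. Take $z\in I$ and a half-space $H$ containing $z$.
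\begin{itemize}
\item If $0\in H$, then $H$ contains one segment from each opposite pair. So it contains at least $J$ observations.
\item If $0\notin H$, then $H$ contains the ray, and hence at least one third of $\mathcal C$. So it contains at least $j(2/9-\Delta_j)$ observations.
\end{itemize}
Conversely, take the half-plane that meets $\mathcal C$ only at $z$. Extend its defining linear function to $\R^d$ with coefficients of large absolute value, with signs chosen to exclude the observations on the more populated segment of each pair (either one in a tie). Almost surely the observations are distinct and nonzero, so this half-space contains at most $J+1$ of them.

For $j\in\{n,m\}$ we have $J/j\le1/6+o_{\PP}(1)$, and $\Delta_j=o_{\PP}(1)$ by \eqref{vc}. So, with probability tending to one, $J\le jD_j(z)\le J+1$ for all $z\in I$ and for both samples. Put $V=\sqrt\kappa\,(J_\sX/n-J_\sY/m)$. Then, with probability tending to one,
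\[
S_{n,m}\ge\tfrac12F(I)\,(|V|-m^{-1/2})_+^2 .
\]
By McDiarmid's inequality, $V-\E V=O_{\PP}(1)$. It remains to show that $\E V\to\infty$.

\emph{Step 2: the bias.} Write $J_j$ for $J$ at sample size $j$. Deleting an observation lowers $J$ exactly when it lies on a segment whose count does not exceed that of the opposite segment. The number of such observations is $J+\sum_l\nu_l^+\one\{\nu_l^+=\nu_l^-\}$. Deleting one observation at random therefore gives
\[
\frac{\E J_j}j-\frac{\E J_{j-1}}{j-1}=\frac{r\,\E[\nu_1^+\one\{\nu_1^+=\nu_1^-\}]}{j(j-1)} .
\]
The total $\nu_1^++\nu_1^-$ is binomial with mean $j/(3r)$, which tends to infinity uniformly for $j\ge m$. It is even with probability at least $1/2$, and it exceeds half its mean with probability tending to one. Given a total of $2k\ge2$, a tie has probability $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$. So the expectation on the right is eventually at least $c\sqrt{j/r}$ for all $j\ge m$. Summing over $m<j\le n$ and using \eqref{rho}, we find
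\[
\E V\ge c\sqrt{\kappa r}\,(m^{-1/2}-n^{-1/2})\ge c\rho\to\infty .
\]
This proves the second claim. If $\rho$ is merely unbounded, apply it along a subsequence to see that uniform tightness fails.
\end{proof}

\end{document}
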